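\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\hz}{\hat{\bm{z}}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
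\newcommand{\abs}[1]{\lvert #1\rvert}

\title{A Short Proof of Initial Condensation\\ for Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, Luo, Zhou and Xu identified the initialization scales at which the input weights of a wide two-layer network with smooth activation condense onto one direction early in training. We prove their condensation theorem, in its whole range and with its time scales, in about a page. The proof uses one Taylor estimate, one application of Duhamel's formula and the norms of three Gaussian vectors. It follows no individual neuron and has no case distinction. We also examine the companion theorem on the linear regime. A counterexample with three inputs shows that it is false as stated in the arXiv version of their paper. We give a short proof of a corrected statement, which covers the entire claimed region when the inputs are linearly independent.
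\end{abstract}

\section{Introduction}

How a wide neural network (NN) trains depends on the size of its initial weights. Large weights hardly move, and the network acts as a kernel method~\cite{jacot,du,chizat}. Small weights first turn towards a few directions determined by the data, a phenomenon known as condensation~\cite{maennel,luo,zhou22}. Chen, Li, Luo, Zhou and Xu~\cite{chen} drew a phase diagram for two-layer NNs with smooth activation, in which the two layers are scaled independently with the width. Their main theorem~\cite[Theorem 2]{chen} describes the condensed regime: the relative change of the input weights diverges, and these weights align with $\sum_i y_i\vx_i$. A companion statement~\cite[Theorem 1]{chen} describes the linear regime. We contribute to both.

Firstly, we give a short proof of the condensation theorem at full strength (Theorem~\ref{thm:cond}). The original proof divides the condensed regime into a $\vw$-lag part and an $a$-lag part. Each part has its own neuron-wise energy, remainder estimate, stopping time and auxiliary exponents. We replace these by one deterministic estimate in the Euclidean norm, in which the width does not appear. It yields a single explicit condensation time for the whole regime. The complete proof is Lemma~\ref{lem:init} together with Appendix~\ref{app:cond}.

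Secondly, we show that the statement on the linear regime cannot be proved as it stands, because it is false (Proposition~\ref{prop:counter}). We prove it when the inputs are linearly independent, and for arbitrary non-parallel inputs when the input weights are not too small (Theorem~\ref{thm:lin}). Nothing in this part is needed for the condensation theorem. All statements and numbering quoted from~\cite{chen} are those of the arXiv text; we have not compared it with the journal version.

Section~\ref{sec:related} reviews earlier proofs and the origin of our tools, and Section~\ref{sec:prelim} fixes the setting. The results are stated in Section~\ref{sec:main}, their proofs are outlined in Section~\ref{sec:tech}, and Section~\ref{sec:concl} concludes. The appendices contain the full proofs.

\section{Related Works}\label{sec:related}

Maennel et al.~\cite{maennel} described the early alignment of ReLU neurons, and Boursier and Flammarion~\cite{boursier} made it quantitative. Luo et al.~\cite{luo} introduced the phase diagram for ReLU networks, and Zhou et al.~\cite{zhou22} related the condensed directions to the Taylor expansion of the activation. A survey is given in~\cite{xu}.

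The proofs closest to ours are those of~\cite{chen} and its successors. We take from~\cite{chen} the plan of comparing the flow with its linearization at the origin by Duhamel's formula. Chen, Luo and Wang~\cite{clw} gave a second proof of initial condensation, for equal scales in the two layers, whitened inputs and tanh-like activations. It tracks maxima over neurons, uses a separate lemma for the transverse directions, and distinguishes two ranges of the scale. In return it gives neuron-wise information, which we do not seek. Zhou et al.~\cite{zhou25} treated convolutional networks, also with equal scales.

Comparing the whole parameter vector with a leading-order flow is a familiar device when a fixed model starts close to the origin; see St\"oger and Soltanolkotabi~\cite{stoger}, Lyu et al.~\cite{lyu}, and Kumar and Haupt~\cite{kumar}. Those results concern homogeneous models with one small scale. They do not cover the condensed regime of~\cite{chen}, in part of which the norm of the initial parameter tends to infinity. What we add is a two-scale form of the comparison, whose error is measured against the input layer alone.

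In the linear regime we bound the length of the trajectory by a local Polyak--\L ojasiewicz inequality, as in Oymak and Soltanolkotabi~\cite{oymak} and Chatterjee~\cite{chatterjee}. The idea of obtaining such an inequality from a positive fraction of well-placed neurons appears in Chen, Vanden-Eijnden and Bruna~\cite{cvb}. Panigrahi et al.~\cite{panigrahi} showed that smooth activations can produce very small kernel eigenvalues on low-dimensional data, and a related degeneracy lies behind our counterexample.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The symbol $\norm{\cdot}$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\norm{\cdot}_{2\to2}$ is the operator norm. The closed ball with center $\vv$ and radius $\rho$ is $B(\vv,\rho)$. The activation $\sigma$ and the sample $\{(\vx_i,y_i)\}_{i=1}^n\subset\R^d\times\R$ are fixed, and constants may depend on them. Limits are taken as the width $m$ tends to infinity.

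The initializations at different widths may have any joint law. A property holds \emph{eventually} if, almost surely, it holds for all large $m$. Our conclusions are almost sure. They therefore imply the corresponding statements ``with probability at least $1-\delta$'' for every $\delta\in(0,1)$, whether the limit in $m$ is taken inside or outside the probability.

\subsection{Problem Setup}

Let $\vth=(\va,W)$, where $\va\in\R^m$ has entries $a_k$ and $W\in\R^{m\times d}$ has rows $\vw_k^\T$. The outputs, residuals and empirical risk are
\[
f_i=\sum_{k=1}^m a_k\sigma(\vw_k^\T\vx_i),\qquad e_i=f_i-y_i,\qquad R(\vth)=\frac1{2n}\sum_{i=1}^n e_i^2 .
\]
The gradient flow $\dot\vth=-\nabla R(\vth)$ is
\begin{equation}\label{eq:flow}
\dot a_k=\frac1n\sum_{i=1}^n(y_i-f_i)\,\sigma(\vw_k^\T\vx_i),\qquad
\dot\vw_k=\frac{a_k}n\sum_{i=1}^n(y_i-f_i)\,\sigma'(\vw_k^\T\vx_i)\,\vx_i ,
\end{equation}
started from independent $a_k^0\sim\mathcal N(0,\nu^2)$ and $\vw_k^0\sim\mathcal N(\bm 0,\eps^2I_d)$, where $\nu,\eps>0$ depend on $m$. For $\sigma\in C^2$ the solution exists for all $t\ge0$, since $\norm{\vth(t)-\vth^0}^2\le t\int_0^t\norm{\dot\vth}^2\le tR(\vth^0)$.

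We use a single control parameter,
\begin{equation}\label{eq:Lambda}
\Lambda:=m\,\eps\,(\nu+\eps).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Activation function and input}

Each assumption below follows from the assumption with the same number in~\cite{chen}.

\begin{assumption}\label{as:act}
$\sigma\in C^2(\R)$, $\sigma(0)=0$, $\sigma'(0)=1$, and $\abs{\sigma'},\abs{\sigma''}\le C_L$.
\end{assumption}

\begin{assumption}\label{as:act2}
In addition to Assumption~\ref{as:act}, $\sigma$ is analytic, and $\sigma'$ has distinct limits $\sigma'_-$ at $-\infty$ and $\sigma'_+$ at $+\infty$. In particular, $\sigma$ is not a polynomial.
\end{assumption}

\begin{assumption}\label{as:z}
The vector $\vz:=\frac1n\sum_iy_i\vx_i$ is nonzero. We write $\lambda:=\norm{\vz}$ and $\hz:=\vz/\lambda$.
\end{assumption}

\begin{assumption}\label{as:par}
The inputs $\vx_i$ are nonzero and pairwise non-parallel.
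\end{assumption}

\begin{assumption}\label{as:lim}
$\nu=m^{-\gamma_1+o(1)}$ and $\eps=m^{-\gamma_2+o(1)}$ for some $\gamma_1,\gamma_2\in\R$.
\end{assumption}

The coordinates of the phase diagram are $\gamma=\gamma_1+\gamma_2$ and $\gamma'=\gamma_1-\gamma_2$, and
\begin{equation}\label{eq:exponent}
\Lambda=m^{\max\{1-\gamma,\;1-\gamma+\gamma'\}+o(1)} .
\end{equation}
Thus $\Lambda\to0$ if $\gamma>1$ and $\gamma'<\gamma-1$, while $\Lambda\to\infty$ if $\gamma<1$ or $\gamma'>\gamma-1$.

\subsection{Characterization of the Two Regimes}

The regimes are distinguished by the relative change and the alignment of the input weights,
\[
\RD(t):=\frac{\norm{W(t)-W^0}}{\norm{W^0}}\qquad\text{and}\qquad\frac{\norm{W(t)\hz}}{\norm{W(t)}}\le 1 .
\]
The vectors $\vth_{\vw}$ and $\vth_{\vw,\vz}$ of~\cite{chen} are $W/\eps$ and $W\hz/\eps$, so these are the ratios studied there.

\begin{theorem}[Condensed regime]\label{thm:cond}
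Let Assumptions~\ref{as:act} and~\ref{as:z} hold, and let $\Lambda\to0$. Under Assumption~\ref{as:lim}, this is the case whenever $\gamma>1$ and $\gamma'<\gamma-1$. Choose $K=K_m\to\infty$ with $K^6\Lambda\to0$, for instance $K=\Lambda^{-1/7}$, and set
\begin{equation}\label{eq:T}
T:=\frac1\lambda\log\Big(1+\frac{K\eps}{\nu+\eps}\Big).
\end{equation}
Then, almost surely,
\begin{equation}\label{eq:cond}
\lim_{m\to\infty}\sup_{t\in[0,T]}\RD(t)=+\infty,\qquad
\lim_{m\to\infty}\sup_{t\in[0,T]}\frac{\norm{W(t)\hz}}{\norm{W(t)}}=1 .
\end{equation}
More precisely, at $t=T$ the first ratio is of order $K$ and the second is $1-O(1/K)$.
\end{theorem}

\begin{remark}
As in~\cite{chen}, the time $T$ depends on $m$, and \eqref{eq:cond} persists if $T$ is increased. Formula \eqref{eq:T} contains both time scales of~\cite[Remark 5]{chen}. If $0\le\gamma'<\gamma-1$, then $K=\Lambda^{-1/7}$ gives
\[
T=\Big(\frac{\gamma-\gamma'-1}{7\lambda}+o(1)\Big)\log m .
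\]
If $\gamma>1$ and $\gamma'<0$, then $T=m^{-\alpha}$ corresponds to $K=m^{-\gamma'-\alpha+o(1)}$. This is admissible for every $\alpha>0$ with $0<-\gamma'-\alpha<(\gamma-1)/6$.
\end{remark}

The linear regime involves one more property of the data.

\begin{definition}[Degree of the inputs]\label{def:q}
For $\ve\in\R^n$ let $F_{\ve}(\vw):=\sum_ie_i\sigma(\vw^\T\vx_i)$. The degree $q$ is the least integer such that, for every $\ve\ne\bm0$, the Taylor polynomial of order $q$ of $F_{\ve}$ at the origin is nonzero.
\end{definition}

The degree is finite under Assumptions~\ref{as:act2} and~\ref{as:par}; see Appendix~\ref{app:features}. Since $F_{\ve}(\bm 0)=0$ and $\nabla F_{\ve}(\bm0)=\sum_ie_i\vx_i$, we have $q=1$ exactly when the inputs are linearly independent.

\begin{theorem}[Linear regime]\label{thm:lin}
Let Assumptions~\ref{as:act2} and~\ref{as:par} hold, and put
\[
\mu:=\min\{1,\eps\}^{q-1},\qquad \Delta:=\frac1\mu\Big(\frac1\Lambda+\frac{\log m}{\sqrt m}\Big).
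\]
If $\Delta\to0$, then eventually $\sup_{t\ge0}\RD(t)\le C\Delta$, and the risk decays exponentially in $t$. In particular, let Assumption~\ref{as:lim} hold with $\gamma<1$ or $\gamma'>\gamma-1$. If the inputs are linearly independent, or if $\gamma_2\le0$, then almost surely
\begin{equation}\label{eq:lin}
\lim_{m\to\infty}\sup_{t\ge0}\RD(t)=0 .
\end{equation}
\end{theorem}

In~\cite[Theorem 1]{chen}, the limit \eqref{eq:lin} is asserted with no condition on independence or on $\gamma_2$. The next example satisfies every hypothesis of that statement.

\begin{proposition}[Counterexample]\label{prop:counter}
Let $\sigma(u)=2\log\frac{1+\E^u}{2}$. Let $\vx_1,\vx_2,\vx_3\in\R^2$ be unit vectors at mutual angles $2\pi/3$, with $y_1=y_2=y_3=1$. Let $\nu=1$ and $\eps=m^{-\gamma}$, where $\frac12<\gamma<1$. Then $\sup_{t\ge0}\RD(t)\to+\infty$ almost surely.
\end{proposition}

\begin{remark}
The proof in~\cite{chen} rests on its Theorem 4, which claims that the least eigenvalues of two Gram matrices are bounded below uniformly in $m$. As $\eps\to0$, both matrices tend to $[\vx_i^\T\vx_j]$, which is singular for dependent inputs. So that claim requires independent inputs or $\eps$ bounded below, and Theorem~\ref{thm:lin} covers both cases. For the data of Proposition~\ref{prop:counter} one has $q=2$, and Theorem~\ref{thm:lin} gives \eqref{eq:lin} for $\nu=1$, $\eps=m^{-\gamma}$ and every $\gamma<\frac12$. On this line the threshold is therefore $\gamma=\frac12$, and Theorem~\ref{thm:lin} attains it.
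\end{remark}

\section{Technique Overview}\label{sec:tech}

\subsection{Condensed Regime}

The linearization of \eqref{eq:flow} at the origin is $\dot\vth=\A\vth$, where $\A(\va,W):=(W\vz,\va\vz^\T)$. Its error, relative to $\norm{\vth}$, is of order $\norm W(1+\norm{\va})$, with a constant independent of $m$. This can be small even when $\norm{\va}$ is large. We therefore keep two scales, $r\asymp\norm{W^0}$ and $s\asymp\norm{\vth^0}$. They satisfy $r^2\le rs\asymp\Lambda$, which is why $\Lambda$ is the control parameter.

By time $t$ the linear flow has moved at most $s(\E^{\lambda t}-1)$. We stop when this quantity equals $Kr$, that is, about $K$ times the initial size of the \emph{input layer}. This rule is \eqref{eq:T}, and it removes the need to ask which layer is larger. The same factor $\E^{\lambda t}-1$ appears in Duhamel's formula. As a result, a constant bound on the remainder keeps the error below $r$, without any Gr\"onwall argument. Hence $W(T)$ lies within $2r$ of a matrix whose rows are parallel to $\hz$ and whose norm is of order $Kr$. Both limits in \eqref{eq:cond} follow.

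\subsection{Linear Regime}

The quantity $\norm{\nabla R}^2$ is a sum of nonnegative terms, one for each neuron, so a fixed fraction of the neurons suffices to bound it below. For every residual vector, a fixed fraction starts in a ball where these terms are large. Moving half of them away requires a displacement of order $\eps\sqrt m$. Until then $\norm{\nabla R}^2\gtrsim\mu^2m(\nu+\eps)^2R$, and this inequality limits the length of the trajectory to $O(\Delta\,\eps\sqrt m)$. The $\vth$-lazy and $\vw$-lazy areas of~\cite{chen} are treated together, and no perturbation bound for Gram matrices is needed.

In the counterexample, the labels are orthogonal to every linear function of the inputs. The quadratic term of $\sigma$ then drives the motion. Up to a forcing term of rank one, $\dot\vw_k\approx a_k\vw_k/4$, and a positive fraction of the modes grows exponentially.

\section{Conclusions}\label{sec:concl}

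Initial condensation of two-layer NNs follows from one width-independent estimate, once the error is measured against the input layer. It requires only $m\eps(\nu+\eps)\to0$, with no power law for the scales. For linearly independent inputs, the opposite condition $m\eps(\nu+\eps)\to\infty$ gives the linear regime, so the phase diagram of~\cite{chen} is recovered in full. For dependent inputs the condensation theorem is unchanged, but the region in which the input weights stay close to their initial values for all time can be smaller. We have not determined its exact boundary for general data.

\appendix

\section{Estimates on the Initialization}\label{app:init}

We use three standard tail bounds~\cite[Chapter 2]{wainwright}. For $u>0$,
\begin{gather}
\mathbb P\big(\abs{\chi^2(k)-k}>k/2\big)\le2\E^{-k/32},\label{eq:chi}\\
\mathbb P\big(\abs{\mathcal N(0,1)}>u\big)\le2\E^{-u^2/2},\qquad
\mathbb P\big(\mathrm{Bin}(m,p)\le(p-u)m\big)\le\E^{-2mu^2}.\label{eq:tails}
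\end{gather}
Theorem~\ref{thm:cond} needs only \eqref{eq:chi}. By the Borel--Cantelli lemma, a property whose failure probabilities are summable in $m$ holds eventually. Set
\begin{equation}\label{eq:rs}
r:=\eps\sqrt{2md},\qquad s:=(\nu+\eps)\sqrt{2md},\qquad \vb:=\va^0+W^0\hz ,
\end{equation}
where $\vb$ is defined only under Assumption~\ref{as:z}. Note that $r^2\le rs=2d\Lambda$.

\begin{lemma}[Initial norms]\label{lem:init}
Eventually $r/2\le\norm{W^0}\le r$, $\norm{\vth^0}\le s$ and $\norm{\vb}\ge s/\sqrt{8d}$.
\end{lemma}

\begin{proof}
The variables $\norm{W^0}^2/\eps^2$, $\norm{\va^0}^2/\nu^2$ and $\norm{\vb}^2/(\nu^2+\eps^2)$ have laws $\chi^2(md)$, $\chi^2(m)$ and $\chi^2(m)$. Apply \eqref{eq:chi} to each, and use $\nu^2+\eps^2\ge(\nu+\eps)^2/2$.
\end{proof}

\section{Condensed Regime}\label{app:cond}

\subsection{Comparison with the Linear Dynamics}

Write \eqref{eq:flow} as $\dot\vth=\A\vth+\vg(\vth)$, where $\A(\va,W)=(W\vz,\va\vz^\T)$. Clearly $\norm{\A}_{2\to2}\le\lambda$. The components of $\vg$ are
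\begin{align*}
\dot a_k-\vw_k^\T\vz&=\frac1n\sum_i\Big[y_i\big(\sigma(\vw_k^\T\vx_i)-\vw_k^\T\vx_i\big)-f_i\,\sigma(\vw_k^\T\vx_i)\Big],\\
\dot\vw_k-a_k\vz&=\frac{a_k}n\sum_i\Big[y_i\big(\sigma'(\vw_k^\T\vx_i)-1\big)-f_i\,\sigma'(\vw_k^\T\vx_i)\Big]\vx_i .
\end{align*}
Assumption~\ref{as:act} gives $\abs{\sigma(u)}\le C_L\abs u$, $\abs{\sigma(u)-u}\le C_Lu^2$ and $\abs{\sigma'(u)-1}\le C_L\abs u$. Moreover $\norm{\vw_k}\le\norm W$, and $\abs{f_i}\le C\norm{\va}\norm W$ by the Cauchy--Schwarz inequality. So the two lines are at most $C_0\norm W(1+\norm{\va})$ times $\norm{\vw_k}$ and $\abs{a_k}$, respectively. Squaring and summing over $k$, we obtain
\begin{equation}\label{eq:g}
\norm{\vg(\vth)}\le C_0\norm W\,(1+\norm{\va})\,\norm{\vth},
\end{equation}
where $C_0$ depends only on $C_L$ and on an upper bound for $\norm{\vx_i}$ and $\abs{y_i}$.

\begin{proposition}\label{prop:compare}
Let $\norm{W^0}\le r$ and $\norm{\vth^0}\le s$, where $0<r\le s$. Let $K\ge2$ and $T$ satisfy
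\begin{equation}\label{eq:small}
s(\E^{\lambda T}-1)=Kr,\qquad 9C_0K^3r(1+3Ks)\le\lambda .
\end{equation}
Then $\norm{\vth(t)-\vth^0}\le2Kr$ and $\norm{\vth(t)-\E^{t\A}\vth^0}\le r$ for all $t\in[0,T]$.
\end{proposition}

\begin{proof}
Let $t\le T$ be such that $\norm{\vth-\vth^0}\le2Kr$ on $[0,t]$. On this interval $\norm W\le3Kr$ and $\norm{\vth}\le3Ks$, so \eqref{eq:g} and \eqref{eq:small} give $\norm{\vg}\le\lambda s/K$. By Duhamel's formula,
\[
\norm{\vth(t)-\E^{t\A}\vth^0}\le\int_0^t\E^{\lambda(t-\tau)}\,\frac{\lambda s}K\,\D\tau=\frac{s(\E^{\lambda t}-1)}K\le r .
\]
Also $\norm{\E^{t\A}\vth^0-\vth^0}\le s(\E^{\lambda t}-1)\le Kr$. Hence $\norm{\vth(t)-\vth^0}\le(K+1)r<2Kr$. By continuity, $\norm{\vth-\vth^0}$ never reaches $2Kr$ on $[0,T]$, and both bounds hold throughout.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}

Take $r,s,\vb$ from \eqref{eq:rs}. The equality in \eqref{eq:small} is the definition \eqref{eq:T} of $T$. The inequality holds for large $m$, because its left side is $O(K^3\sqrt\Lambda+K^4\Lambda)=o(1)$. By Lemma~\ref{lem:init}, Proposition~\ref{prop:compare} eventually applies.

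Under the linear flow, $W(I-\hz\hz^\T)$ is constant, while $\vu=W\hz$ obeys $\dot\vu=\lambda\va$ and $\dot\va=\lambda\vu$. Thus $\vu(T)=\E^{-\lambda T}W^0\hz+\sinh(\lambda T)\,\vb$, and the $W$-component of $\E^{T\A}\vth^0$ is
\[
\sinh(\lambda T)\,\vb\hz^\T+W^0\big(I-\hz\hz^\T+\E^{-\lambda T}\hz\hz^\T\big).
\]
The second term has norm at most $\norm{W^0}\le r$. Therefore
\begin{equation}\label{eq:rankone}
\norm{W(T)-\sinh(\lambda T)\,\vb\hz^\T}\le2r .
\end{equation}
The rank-one matrix in \eqref{eq:rankone} has norm $Nr$, where
\[
N:=\frac{\sinh(\lambda T)\norm{\vb}}r\ge\frac{(\E^{\lambda T}-1)\norm{\vb}}{2r}=\frac{K\norm{\vb}}{2s}\ge\frac K{\sqrt{32d}}\longrightarrow\infty .
\]
From \eqref{eq:rankone}, $\norm{W(T)-W^0}\le 2Kr$ and $r/2\le\norm{W^0}\le r$, we conclude that
\[
N-3\le\RD(T)\le4K,\qquad \frac{N-2}{N+2}\le\frac{\norm{W(T)\hz}}{\norm{W(T)}}\le1 .
\]
This proves the theorem.\qed

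\section{Linear Regime}\label{app:lin}

Assumptions~\ref{as:act2} and~\ref{as:par} are in force throughout this appendix. Given $W^0$, the output $f_i(0)$ is a centered Gaussian variable with variance at most $C\nu^2\norm{W^0}^2$. By \eqref{eq:tails} and Lemma~\ref{lem:init}, eventually
\begin{equation}\label{eq:f0}
\max_i\abs{f_i(0)}\le C\nu r\log m .
\end{equation}

\subsection{Non-degeneracy of the Features}\label{app:features}

The first lemma is classical; see~\cite{pinkus}.

\begin{lemma}\label{lem:ridge}
If $\phi:\R\to\R$ is continuous and is not a polynomial, then the functions $\vw\mapsto\phi(\vw^\T\vx_i)$ are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $\sum_ie_i\phi(\vw^\T\vx_i)\equiv0$ with, say, $e_1\ne0$. For $i\ge2$ choose $\vh_i$ with $\vh_i^\T\vx_i=0$ and $\vh_i^\T\vx_1=1$. Differentiate along $\vh_2,\dots,\vh_n$ in the sense of distributions. Only the first term survives, so $\phi^{(n-1)}=0$ and $\phi$ is a polynomial.
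\end{proof}

Consider the subspace of those $\ve$ for which the Taylor polynomial of order $j$ of $F_{\ve}$ vanishes. These subspaces decrease with $j$, and their intersection is $\{\bm0\}$ by analyticity and Lemma~\ref{lem:ridge}. So one of them is $\{\bm 0\}$, and $q$ is finite.

\begin{lemma}\label{lem:ball}
There is $\rho\in(0,1)$ with the following property. For every $\eps>0$ and every unit vector $\ve$, the function $G(\vv):=F_{\ve}(\eps\vv)/\eps$ satisfies $\abs G\ge\rho\mu$ and $\norm{\nabla G}\ge\rho\mu$ on some ball of radius $3\rho$ with center in $B(\bm0,1/\rho)$. Here $\mu=\min\{1,\eps\}^{q-1}$.
\end{lemma}

\begin{proof}
Otherwise, for each $l\ge2$, some pair $(\eps_l,\ve_l)$ fails with $\rho=1/l$. Let $G_l$ and $\mu_l$ correspond to this pair. Passing to a subsequence, assume that $\ve_l\to\ve$ and $\eps_l\to\eps_*\in[0,\infty]$. Let $U:=\{\vv:\vv^\T\vx_i\ne0\text{ for all }i\}$. We claim that there are $c>0$ and $\beta_l\ge c\mu_l$ such that a subsequence of $G_l/\beta_l$ converges in $C^1_{\mathrm{loc}}(U)$ to a function $G_*\not\equiv0$ that is locally Lipschitz on $\R^d$ and vanishes at $\bm0$.

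If $\eps_*>0$, take $\beta_l=1$. The limit is $\sum_ie_i\phi(\vv^\T\vx_i)$, where $\phi(u)=\sigma(\eps_*u)/\eps_*$ for finite $\eps_*$, and $\phi(u)=\sigma'_-\min\{u,0\}+\sigma'_+\max\{u,0\}$ for $\eps_*=\infty$. It is nonzero by Lemma~\ref{lem:ridge}.

If $\eps_*=0$, let $Q_l$ be the Taylor polynomial of order $q$ of $G_l$, and let $\beta_l$ be the norm of its coefficient vector. The coefficients of degree $j$ are $\eps_l^{j-1}$ times those of $F_{\ve_l}$, so $\beta_l\ge c\eps_l^{q-1}$ by Definition~\ref{def:q}. On bounded sets, $G_l-Q_l=O(\eps_l^q)$ in $C^1$. Hence a subsequence of $G_l/\beta_l$ converges to a nonzero polynomial without constant term. This proves the claim.

The function $G_*^2$ is locally Lipschitz and nonconstant, and $U$ has full measure. So $2G_*\nabla G_*\ne\bm0$ at some point of $U$. On a fixed ball around that point, $\abs{G_l}$ and $\norm{\nabla G_l}$ exceed a fixed positive multiple of $\mu_l$ for all large $l$ in the subsequence. This contradicts the choice of $(\eps_l,\ve_l)$.
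\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}

Cover $B(\bm0,1/\rho)$ by finitely many balls $B_j$ of radius $\rho$. By the binomial bound in \eqref{eq:tails}, there is $\kappa>0$ such that eventually, for every $j$, at least $2\kappa m$ neurons satisfy $\vw_k^0/\eps\in B_j$ and $\abs{a_k^0}\ge2\nu$.

Consider any $\vth$ with residual vector $\ve\ne\bm0$ and with
\begin{equation}\label{eq:region}
\norm{\vth-\vth^0}\le\rho\eps\sqrt{\kappa m}.
\end{equation}
Apply Lemma~\ref{lem:ball} to $\ve/\norm{\ve}$, and choose a ball $B_j$ containing the center of the resulting ball $B$. By \eqref{eq:region}, at most $\kappa m$ neurons $(a_k,\vw_k)$ have moved by more than $\rho\eps$. Hence at least $\kappa m$ neurons satisfy $\vw_k/\eps\in B$ and $\abs{a_k}\ge2\nu-\eps$. The last inequality implies $\eps^2+a_k^2\ge\max\{\eps,\nu\}^2$. Keeping only these neurons, we find
\[
n^2\norm{\nabla R}^2=\sum_k\Big(F_{\ve}(\vw_k)^2+a_k^2\norm{\nabla F_{\ve}(\vw_k)}^2\Big)\ge\kappa m\rho^2\mu^2\max\{\eps,\nu\}^2\norm{\ve}^2 .
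\]
Thus $\norm{\nabla R}\ge M\sqrt R$ on the region \eqref{eq:region}, where $M:=c\mu\sqrt m\,(\nu+\eps)$ for a constant $c>0$.

While the flow stays in this region and $R>0$, we have
\[
-\frac{\D}{\D t}\sqrt R=\frac{\norm{\nabla R}^2}{2\sqrt R}\ge\frac M2\norm{\dot\vth},
\]
and the flow is stationary if $R=0$. Integrating and using \eqref{eq:f0}, we obtain
\[
\frac{\norm{\vth(t)-\vth^0}}{\eps\sqrt m}\le\frac{2\sqrt{R(\vth^0)}}{M\eps\sqrt m}\le C\,\frac{1+\nu\eps\sqrt m\log m}{\mu\,m\eps(\nu+\eps)}\le C\Delta .
\]
Since $\Delta\to0$, eventually the flow never reaches the boundary of \eqref{eq:region}. So this bound and $\dot R\le-M^2R$ hold for all $t$. As $\norm{W^0}\ge r/2$, the first assertion follows. Finally, if $q=1$ or $\gamma_2\le0$, then $\mu=m^{o(1)}$, and \eqref{eq:exponent} gives $\Delta\to0$ whenever $\gamma<1$ or $\gamma'>\gamma-1$.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}

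Here $\sigma'(u)=1+\tanh(u/2)$, so Assumption~\ref{as:act2} holds and $\sigma'(u)=1+u/2+O(u^2)$. The inputs satisfy $\sum_i\vx_i=\bm0$ and $\frac13\sum_i\vx_i\vx_i^\T=\frac12I_2$. The number $r=2m^{1/2-\gamma}$ is a negative power of $m$ up to a constant. Write $\ell:=\log m$.

\emph{(i) An expanding subspace.} Let $D:=\mathrm{diag}(\va^0)$, let $\Pi$ be the orthogonal projection of $\R^m$ onto $(\va^0)^\perp$, and let $H:=\Pi D\Pi$. Let $P$ be the spectral projection of $H$ for the eigenvalues in $[1,\infty)$. Since $H\va^0=\bm0$, we have $P\va^0=\bm0$ and $P\Pi=P$.

As $\mathbb P(a_k^0\ge1)>1/7$, eventually at least $m/7+1$ indices satisfy $a_k^0\ge1$. A vector $\vu\perp\va^0$ supported on these indices satisfies $\vu^\T H\vu\ge\norm{\vu}^2$. Hence $\operatorname{rank}P\ge m/7$ by the min-max principle. Given $\va^0$, the variable $\norm{PW^0}^2/\eps^2$ has law $\chi^2(2\operatorname{rank}P)$. By \eqref{eq:chi} and \eqref{eq:tails}, eventually
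\[
\norm{PW^0}\ge\eps\sqrt{m/7}\ge r/6,\qquad\norm{\va^0}\ge\sqrt{m/2},\qquad\max_k\abs{a_k^0}\le\ell .
\]
Fix an integer $K\ge1$ and let $t_K:=4\log(7K)$. Suppose that $\norm{W(t)}\le Kr$ on $[0,t_K]$. We show that this is impossible for large $m$. The estimates below are uniform on $[0,t_K]$, with constants depending on $K$.

\emph{(ii) The outputs stay small.} By \eqref{eq:f0}, $f_i(0)=O(r\ell)$. The risk is nonincreasing, so the residuals stay bounded and $\norm{\dot\va}=O(\norm W)$. Thus $\norm{\va-\va^0}=O(r)$ and $\max_k\abs{a_k}=O(\ell)$. Consequently,
\begin{equation}\label{eq:fi}
f_i=\va^\T W\vx_i+O(r^2\ell),\qquad\sum_if_i=O(r^2\ell).
\end{equation}
Since $6R=3-2\sum_if_i+\sum_if_i^2$ is nonincreasing, it follows that $f_i=O(r\ell)$. The inputs span $\R^2$, so \eqref{eq:fi} gives $\norm{W^\T\va}=O(r\ell)$, and then $\norm{W^\T\va^0}=O(r\ell)$. Therefore
\begin{equation}\label{eq:Pi}
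\norm{D(I-\Pi)W}\le\ell\,\frac{\norm{W^\T\va^0}}{\norm{\va^0}}=o(r).
\end{equation}

\emph{(iii) Growth.} Put $\vxi:=-\frac13\sum_if_i\vx_i=O(r\ell)$. Expanding $\sigma'$ in \eqref{eq:flow} gives
\[
\dot\vw_k=a_k\Big(\vxi+\tfrac14\vw_k+O(r\ell\norm{\vw_k})\Big),\qquad\text{so}\qquad
\dot W=\va^0\vxi^\T+\tfrac14DW+O(r^2\ell^2).
\]
Apply $P$, and use $P\va^0=\bm0$, $PD\Pi=HP$ and \eqref{eq:Pi}. We get $P\dot W=\frac14HPW+o(r)$, whence
\[
\frac{\D}{\D t}\norm{PW}\ge\tfrac14\norm{PW}-o(r).
\]
It follows that $\norm{PW(t_K)}\ge\E^{t_K/4}\big(\frac16-o(1)\big)r=\big(\frac76-o(1)\big)Kr$, a contradiction.

Thus, eventually, $\sup_t\norm{W(t)}>Kr\ge K\norm{W^0}$, and so $\sup_t\RD(t)>K-1$. Since $K$ is arbitrary, the proposition follows.\qed

\end{document}
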